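# Convex Perturbations of Quadratic Functionals: The Exact Range of Compactness and Existence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $0\le\alpha<\beta$ be consecutive eigenvalues of a self-adjoint operator $-L$ with discrete spectrum, and let $\alpha\le a\le b\le\beta$, $b>0$. We study $\frac12(Lx\mid x)+H(x)$ for convex $H$ lying, up to constants, between $\frac a2\|x\|^2$ and $\frac b2\|x\|^2$. The Palais-Smale condition, its weighted version and the existence of a critical point each hold for all such $H$ if and only if $a(\alpha+\beta-b)>\alpha\beta$. In the case of equality, coercivity assumptions restore the last two properties. The theorem of Ioffe and Schwartzman corresponds to $\alpha=a=0$, $b<\beta$, and there we remove the weight. The threshold is also exact for periodic solutions of convex Hamiltonian systems with at least two degrees of freedom.

**Keywords**—Critical point, Palais-Smale condition, Convex functionals, Spectral gap, Hamiltonian equation.

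## 1. INTRODUCTION

This paper is about critical points of

$$f(x)=\tfrac12(Lx\mid x)+H(x),\tag{1}$$

where $L$ is self-adjoint and $H$ is a convex function whose values satisfy

$$\tfrac a2\|x\|^2-C\le H(x)\le\tfrac b2\|x\|^2+C.\tag{2}$$

When $b$ is smaller than the first positive eigenvalue of $-L$ and $H$ is coercive on $\operatorname{Ker}L$, a critical point is supplied by Clarke's dual action principle [1–4]; see also [5] for monotone operators. Ioffe and Schwartzman [6] found that $f$ then satisfies the weighted Palais-Smale condition of Cerami [7]. Does convexity still give compactness when $[a,b]$ lies in a higher gap $[\alpha,\beta]$ of the spectrum of $-L$?

The results known to us for higher gaps need other information. Either the gradient or the Hessian of $H$ is also confined to the gap, as in [8–10], or the convexity assumption is placed on $H-\frac\alpha2\|x\|^2$, as in [11,12]. The second assumption returns the problem to the first gap after a shift of $L$.

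We show that with convexity and (2) alone the answer is decided by the sign of

$$\Delta=a(\alpha+\beta-b)-\alpha\beta=(a-\alpha)(\beta-a)-a(b-a).\tag{3}$$

If $\Delta>0$, then $f$ satisfies the ordinary PS-condition and has a critical point. If $\Delta=0$, the weighted condition and existence hold under coercivity assumptions of Ahmad-Lazer-Paul type [13] (Theorems 1 and 2). Conversely, if $\alpha,\beta$ are eigenvalues and $\Delta\le0$, there is a smooth convex $H$ satisfying (2) for which $f$ has no critical point at all (Theorem 3). For $\alpha>0$ this happens even with $[a,b]$ strictly inside the gap.

The compactness and existence theorems of [6] belong to the case $\alpha=a=0$, $b<\beta$, in which $\Delta=0$. We prove that their hypotheses imply the ordinary PS-condition. We also reach the doubly resonant endpoint $b=\beta$, under a second coercivity assumption. Multiplicity of critical points is not discussed here.

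The last section treats nonconvex $H$ (Theorems 4 and 5) and Hamiltonian systems (Theorem 6).

## 2. PRELIMINARIES

Put $A=-L$. Our standing hypotheses are these.

(A₁) $X$ is a real separable Hilbert space, $L$ is self-adjoint, and its spectrum consists of eigenvalues of finite multiplicity with no finite accumulation point.

(A₂) $0\le\alpha\le a\le b\le\beta$, $\alpha<\beta$, $b>0$, and $A$ has no eigenvalue in $(\alpha,\beta)$.

Let $N_\lambda=\operatorname{Ker}(A-\lambda)$, which may be trivial, and $N=N_\alpha\oplus N_\beta$. Write $x=x_\alpha+x_\beta+x'$ with $x_\alpha\in N_\alpha$, $x_\beta\in N_\beta$, $x'\perp N$. Set

$$G_1(x)=H(x)-\tfrac a2\|x\|^2,\qquad G_2(x)=\tfrac b2\|x\|^2-H(x).$$

For the positive results we need a little less than (2).

(A₃) $H:X\to\mathbb R$ is convex, and $G_j(x)\ge-C(1+\|x'\|)$ for $j=1,2$.

The letters $K,\varepsilon$ denote positive constants that may change from line to line. By (A₃), $|H(x)|\le K(1+\|x\|^2)$. So $H$ is Lipschitz on balls, and the subgradient inequality with an increment of length $1+\|x\|$ gives

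$$\|y\|\le K(1+\|x\|),\qquad y\in\partial H(x).\tag{4}$$

For $x\in\operatorname{dom}L$ let $\rho(x)=\operatorname{dist}(0,Lx+\partial H(x))$. The point $x$ is *critical* if $\rho(x)=0$. Sets bounded in the graph norm $\|x\|_A=(\|x\|^2+\|Ax\|^2)^{1/2}$ are precompact in $X$. The eigenvalues of $A$ other than $\alpha,\beta$ stay away from $[\alpha,\beta]$, so

$$Q(x):=(Ax-\alpha x\mid Ax-\beta x)\ge\varepsilon\|x'\|_A^2.\tag{5}$$

We have $\Delta=\alpha(\alpha-b)$ if $a=\alpha$, and $\Delta=\alpha(a-\beta)$ if $b=\beta$. Thus $\Delta>0$ implies $\alpha<a$ and $b<\beta$.

A function is *coercive on* $S$ if it tends to $+\infty$ as $\|x\|\to\infty$, $x\in S$. It is *coercive near* $S$ if it is coercive on $\{x:\operatorname{dist}(x,S)\le r\}$ for every $r$.

## 3. ORDINARY AND WEIGHTED PALAIS-SMALE CONDITIONS

**DEFINITION 1.** *The function $f$ satisfies the PS-condition if every sequence with $f(x_n)$ bounded and $\rho(x_n)\to0$ has a convergent subsequence. It satisfies the weighted PS-condition if this is true of the sequences with $f(x_n)$ bounded and $\rho(x_n)(1+\|x_n\|)\to0$.*

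Let $\Gamma=\{x\in N:(Ax\mid x)=a\|x\|^2\}$.

**THEOREM 1.** *Assume (A₁)–(A₃) and one of the following:*

- (I) *$\Delta>0$;*
- (II) *$\Delta=0$, $\alpha<a$, $b<\beta$, and either $G_1$ is coercive near $\Gamma$ or $G_2$ is coercive on $A\Gamma$;*
- (III) *$\alpha=0$, $b<\beta$, and $H$ is coercive on $\operatorname{Ker}L$;*
- (IV) *$\alpha=0$, $b=\beta$, $H$ is coercive on $\operatorname{Ker}L$, and $G_2$ is coercive on $N_\beta$.*

*Then $f$ satisfies the weighted PS-condition. In cases (I) and (III) it satisfies the PS-condition. If $x_n\to x$ and $\rho(x_n)\to0$, then $x$ is critical.*

Case (III) contains Theorem 1 of [6]. There $H$ is convex and coercive on $\operatorname{Ker}L$, the operator $A$ has no spectrum in $(0,\mu]$, and $\limsup_{\|x\|\to\infty}\|x\|^{-2}|H(x)|<\mu/2$. Take $\alpha=a=0$, $\beta=\mu$ and $b<\mu$ close to $\mu$, so that $N=\operatorname{Ker}L$. The upper bound in (2) holds outside a ball, hence everywhere by convexity. At a minimum point of $H|_N$ there is a subgradient of $H$ orthogonal to $N$, and it gives the bound on $G_1$ in (A₃).

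The theorem rests on an estimate that uses the derivative of $f$ in the single direction $bx-Ax$.

**PROPOSITION 1.** *Under the hypotheses of Theorem 1, for every $M\ge1$ the points $x\in\operatorname{dom}L$ such that*

$$|f(x)|+|(e\mid bx-Ax)|\le M\quad\text{for some }e\in Lx+\partial H(x)\tag{6}$$

*form a bounded set. They satisfy $\|x\|^2\le KM$ in case (I) and $\|x\|\le KM$ in case (III), with $K$ independent of $M$.*

We need two lemmas. The test point in the first is the one used to estimate the conjugate of $H$ in the dual action method. Part (b) of the second is a familiar device of the same theory [4].

**LEMMA 1.** *Let $c=\alpha+\beta-b$. For $x\in\operatorname{dom}L$ and $e\in Lx+\partial H(x)$,*

$$\tfrac12Q(x)+\tfrac\Delta2\|x\|^2+c\,G_1(x)+b\,G_2(Ax/b)\le(c-b)f(x)+(e\mid bx-Ax).\tag{7}$$

PROOF. Since $Ax+e\in\partial H(x)$, we have $bH(Ax/b)\ge bH(x)+(Ax+e\mid Ax-bx)$. Substitute $H(x)=f(x)+\frac12(Ax\mid x)$ and $bH(Ax/b)=\frac12\|Ax\|^2-bG_2(Ax/b)$. The result is

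$$\tfrac12\|Ax\|^2-\tfrac b2(Ax\mid x)+bG_2(Ax/b)\le-bf(x)+(e\mid bx-Ax).$$

Add $c$ times the identity

$$G_1(x)+\tfrac a2\|x\|^2-\tfrac12(Ax\mid x)=f(x),\tag{8}$$

and use $b+c=\alpha+\beta$, $ac=\alpha\beta+\Delta$. ∎

**LEMMA 2.** (a) *If $G_2$ is coercive on a set $S\subset N$, it is coercive near $S$.*

(b) *If $H$ is coercive on $\operatorname{Ker}L$, there is $\delta>0$ such that for every $\eta>0$*

$$H(u+d)\ge\delta\|u\|-\eta\|d\|^2-K_\eta,\qquad u\in\operatorname{Ker}L,\ d\in X.$$

PROOF. (a) Convexity of $H$ gives $2G_2(v+d)\ge G_2(v)+G_2(v+2d)-b\|d\|^2$. For $v\in S$ we have $G_2(v+2d)\ge-C(1+2\|d\|)$, and the claim follows.

(b) A coercive convex function on the finite-dimensional space $\operatorname{Ker}L$ satisfies $H(u)\ge\delta\|u\|-K$. For $0<t<1$,

$$\delta t\|u\|-K\le H(tu)\le tH(u+d)+(1-t)H\Big(\frac{-td}{1-t}\Big)\le tH(u+d)+K+\frac{Kt^2}{1-t}\|d\|^2.$$

Divide by $t$ and take $t$ small. ∎

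PROOF OF PROPOSITION 1. In all four cases $\Delta\ge0$ and $c\ge0$. The right side of (7) is at most $KM$. Both $G_1(x)$ and $G_2(Ax/b)$ are at least $-K(1+\|x'\|_A)$. Hence (5) and (7) give

$$\|x'\|_A^2+\Delta\|x\|^2+c\,|G_1(x)|+|G_2(Ax/b)|\le KM.\tag{9}$$

This settles case (I).

In case (III), replace $a$ by $0$ and $\beta$ by a number in $(b,\beta)$. This preserves (A₂), (A₃) and (6). Now $N=\operatorname{Ker}L$, $G_1=H$ and $c>0$. So (9) gives $\|x'\|^2+H(x)\le KM$, and Lemma 2(b) gives $\|x_\alpha\|\le KM$.

In the other two cases, fix $M$ and suppose that $x$ runs through a sequence satisfying (6) with $\|x\|\to\infty$.

In case (II) we have $c>0$ and $\alpha\beta=ac>0$. By (8) and (9), the quantity $(\beta-a)\|x_\beta\|^2-(a-\alpha)\|x_\alpha\|^2$ is bounded. We can therefore move $x_\alpha+x_\beta$ into $\Gamma$ by shortening one of its two components by a bounded amount. Since $\Gamma$ is a cone, both $\operatorname{dist}(x,\Gamma)$ and $\operatorname{dist}(Ax/b,A\Gamma)$ are bounded. Also $\|Ax\|\ge\alpha\|x_\alpha+x_\beta\|\to\infty$. The hypothesis and Lemma 2(a) now force $G_1(x)\to\infty$ or $G_2(Ax/b)\to\infty$, contrary to (9).

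In case (IV) we have $Ax/b=x_\beta+Ax'/b$, so $x_\beta$ is bounded by (9) and Lemma 2(a). Then $H(x)=f(x)+\frac12(Ax\mid x)$ is bounded, and Lemma 2(b) bounds $x_\alpha$. This is again a contradiction. ∎

PROOF OF THEOREM 1. Let $\rho(x_n)\to0$, and choose $e_n\in Lx_n+\partial H(x_n)$ of least norm. By (4), $\|Ax_n\|\le K(1+\|x_n\|)$. If $f(x_n)$ is bounded, then (6) holds with

$$M_n=K\big(1+\rho(x_n)(1+\|x_n\|)\big).$$

For a weighted PS-sequence the $M_n$ are bounded, and so are the $x_n$. In cases (I) and (III), the inequality $\|x_n\|\le KM_n$ bounds $x_n$ as soon as $\rho(x_n)\to0$. In either event $\|x_n\|_A$ is bounded, so a subsequence converges.

If $x_n\to x$, then $Ax_n$ is bounded. Hence $x\in\operatorname{dom}L$, and the subgradients $Ax_n+e_n$ converge weakly to $Ax$. Thus $Ax\in\partial H(x)$. ∎

**EXAMPLE.** *The weight cannot be dropped in case (II).* Let $\alpha,\beta$ be eigenvalues, $\alpha<a$, $b<\beta$ and $\Delta=0$, so that $a<b$. Choose $v\in\Gamma$ with $(Av\mid v)=1$. From $Q(v)=0$ we get $\|Av\|^2=b$. The function

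$$H(x)=\tfrac12\max\{a\|x\|^2+a\log(1+\|x\|^2),\ (Av\mid x)^2\}$$

is convex and satisfies (2), and $G_1$ is coercive on $X$. Put $d=Av-av\ne0$ and $x_n=n^2v+d/n$. Then $(Av\mid x_n)^2-a\|x_n\|^2=2n\|d\|^2+o(1)$, so for large $n$ only the second term is active near $x_n$. It follows that $f(x_n)=O(n^{-2})$ and $\rho(x_n)=O(n^{-1})$.

## 4. A DEFORMATION ARGUMENT

We need only a finite-dimensional, nonsmooth form of the saddle point theorem of Rabinowitz [14]. It is known (cf. [15]), and we include the short proof. For a locally Lipschitz function, $\partial$ denotes Clarke's generalized gradient.

**LEMMA 3.** *Let $\psi$ be locally Lipschitz on a Euclidean space $Y\oplus W$ and satisfy the weighted PS-condition. Suppose that $m_0=\inf_W\psi>-\infty$ and that $-\psi$ is coercive on $Y$. Then $\psi$ has a critical value in $[m_0,m_1]$, where $m_1=\sup_Y\psi$.*

PROOF. Otherwise there is $\delta>0$ with $(1+\|x\|)\operatorname{dist}(0,\partial\psi(x))>\delta$ on $S=\{m_0-\delta\le\psi\le m_1\}$. Separation, upper semicontinuity of $\partial\psi$ and a partition of unity give a smooth field $v$ with $\|v(x)\|\le1+\|x\|$, such that $\max_{w\in\partial\psi(x)}(w\mid v(x))$ is at most $0$ everywhere and at most $-\delta$ on $S$.

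The flow $\Phi_t$ of $v$ is global and does not increase $\psi$. For large $T$ it maps $Y$ into $\{\psi<m_0\}$. Take a ball $B\subset Y$ centered at $0$ with $\psi<m_0$ on its boundary. The images of this boundary under $\Phi_t$, $t\ge0$, miss $W$. By the Brouwer degree, $\Phi_T(B)$ meets $W$, a contradiction. ∎

## 5. THE EXISTENCE THEOREM

**THEOREM 2.** *Under the hypotheses of Theorem 1, $f$ has a critical point.*

In case (III) the conclusion is known [3,6].

PROOF. Let $X^+$ and $X^-$ be the intersections of $\operatorname{dom}L$ with the spectral subspaces of $A$ for $(-\infty,\alpha]$ and $[\beta,\infty)$. Then

$$\begin{aligned}f(x)&\ge\tfrac{a-\alpha}2\|x\|^2+\varepsilon\|x'\|^2+G_1(x),&&x\in X^+,\\ -f(x)&\ge\tfrac{\beta-b}2\|x\|^2+\varepsilon\|x'\|^2+G_2(x),&&x\in X^-.\end{aligned}\tag{10}$$

By (A₃), both right sides are bounded below, say by $-M$ with $M\ge1$. Moreover, $-f$ is coercive on $X^-$. This is clear if $b<\beta$. In case (IV) it follows from (A₃) along sequences with $\|x'\|\to\infty$, and from Lemma 2(a) along those with $x'$ bounded.

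Let $E_n$ be the sum of the $N_\lambda$ with $|\lambda|\le n$, let $\Pi_n$ be the orthogonal projection onto $E_n$, and put $f_n=f|_{E_n}$. Then $\partial f_n(x)=\Pi_n(Lx+\partial H(x))$. Since $E_n$ is invariant under $A$,

$$(e\mid bx-Ax)=(\Pi_ne\mid bx-Ax),\qquad x\in E_n.$$

So Proposition 1 shows that $f_n$ satisfies the weighted PS-condition. Lemma 3 yields $x_n\in E_n$ and $y_n\in\partial H(x_n)$ with

$$Ax_n=\Pi_ny_n,\qquad |f(x_n)|\le M.$$

These points satisfy (6). Hence $x_n$, $y_n$ and $Ax_n$ are bounded. Along a subsequence, $x_n\to x$ and $y_n\rightharpoonup y\in\partial H(x)$. Since $Ax_n=\Pi_ny_n\rightharpoonup y$, we get $Ax=y$. ∎

REMARK. Convexity and (2) imply $\|y-bx\|^2\le b(b-a)\|x\|^2+4bC$ for $y\in\partial H(x)$. A fixed point argument in the manner of [8] therefore applies if $b(b-a)<\min\{b-\alpha,\beta-b\}^2$. For $\alpha>0$ this is more restrictive than $\Delta>0$, except when $b$ is the midpoint of the gap.

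## 6. NONEXISTENCE: THE CASE $\Delta\le0$

**THEOREM 3.** *Assume (A₁) and (A₂), let $\alpha$ and $\beta$ be eigenvalues of $A$, and let $\Delta\le0$. Then there is a convex $H\in C^\infty(X)$ satisfying (2) such that $f$ has no critical point and violates the weighted PS-condition. If $\Delta<0$, one can also make $G_1$ and $G_2$ coercive on $X$.*

The main case reduces to a model in two variables. Let $E$ be $\mathbb R^2$ or $\mathbb C^2$, with the real Euclidean scalar product. The complex case is needed in Section 7. Put $Dz=(\alpha z_1,\beta z_2)$ and $q(z)=\frac12(Dz\mid z)$.

**PROPOSITION 2.** *Let $0<\alpha<a<b<\beta$ and $\Delta=0$. There is $h\in C^\infty(E)$ with positive definite Hessian and*

$$\tfrac a2|z|^2-3\le h(z)\le\tfrac b2|z|^2+3$$

*such that $F=h-q$ has no critical point and has an unbounded weighted PS-sequence. If $E=\mathbb C^2$ and $\beta-\alpha=1$, then $h$ can be chosen so that $\dot z=i\nabla F(z)$ has no $2\pi$-periodic solution.*

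PROOF. We first build a function whose critical points fill an unbounded set $Z$. We then remove all of them by a small perturbation.

*Step 1. The unperturbed function.* Put

$$g(z)=\tfrac a2|z|^2-q(z),\qquad q^*(y)=\tfrac12(D^{-1}y\mid y),\qquad\gamma(y)=\tfrac1{2b}|y|^2-q^*(y).$$

Since $\Delta=0$, we have $D^2=(b+c)D-ac$, and hence $\gamma(Dz)=-\frac cb\,g(z)$.

Fix a smooth convex $\phi$ with $\phi=0$ on $(-\infty,1]$, $\phi'>0$ on $(1,\infty)$ and $\phi'=1$ on $[2,\infty)$. Then $t-2\le\phi(t)\le\max\{t,0\}$. Define

$$h_+=q+\phi\circ g,\qquad\psi=q^*+\phi\circ\gamma.$$

With $\theta=\phi'(g(z))\in[0,1]$,

$$\nabla h_+(z)=\big((1-\theta)D+\theta a\big)z,\qquad h_+''(z)\ge(1-\theta)D+\theta a\ge\alpha.\tag{11}$$

In the same way $\psi''\ge1/\beta$. So $\nabla\psi$ is a diffeomorphism, and the Legendre transform $h_-$ of $\psi$ is smooth with positive definite Hessian. The relation $y=\nabla h_-(z)$ is equivalent to

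$$z=\big((1-\theta)D^{-1}+\theta/b\big)y,\qquad\theta=\phi'(\gamma(y)).\tag{12}$$

In (12), $\theta=0$ exactly when $\gamma(Dz)\le1$, that is, when $g(z)\ge-b/c$. In that event $y=Dz$ and $h_-(z)=q(z)$. Thus $h_+=h_-=q$ on

$$Z=\{z:-b/c\le g(z)\le1\}.$$

Let $h_0=h_+$ on $\{g\ge0\}$ and $h_0=h_-$ on $\{g\le0\}$. This function is smooth and has positive definite Hessian. By (11) and (12), $\nabla h_0(z)=(\omega_1z_1,\omega_2z_2)$, where the real numbers $\omega_j$ depend only on $|z_1|,|z_2|$, and

$$(\omega_1,\omega_2)=(\alpha,\beta)\ \text{ on }Z,\qquad\omega_1,\omega_2\in(\alpha,\beta)\ \text{ off }Z.\tag{13}$$

We claim that $\frac a2|z|^2-2\le h_0\le\frac b2|z|^2+2$. On $\{g\ge0\}$ this follows from the bounds on $\phi$. On $\{g\le0\}$ the upper bound follows from $\psi(y)\ge\frac1{2b}|y|^2-2$. On the same set, (12) gives $\omega_2\ge b$, so $h_0-\frac a2|z|^2$ is nondecreasing in $|z_2|$. This difference vanishes on $\{g=0\}$, and so it is nonnegative on $\{g\le0\}$.

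Put $F_0=h_0-q$ and $V_0(z)=(z_1,-z_2)$. We write $VF$ for the derivative of a function $F$ along a field $V$. By (13), and since $0\in Z$,

$$F_0=0,\ \nabla F_0=0\ \text{ on }Z,\qquad V_0F_0>0\ \text{ off }Z.\tag{14}$$

*Step 2. A complete field $V$, equal to $V_0$ off $Z$, with no orbit contained in $Z$.* Use the linear coordinates

$$s=\sqrt{a-\alpha}\operatorname{Re}z_1+\sqrt{\beta-a}\operatorname{Re}z_2,\qquad u=\sqrt{a-\alpha}\operatorname{Re}z_1-\sqrt{\beta-a}\operatorname{Re}z_2,\qquad p=\operatorname{Im}z,$$

with $p=0$ in the real case. In these coordinates $V_0$ reads $\dot s=u$, $\dot u=s$, $\dot p=(p_1,-p_2)$.

The closed ray $R=\{s\ge0,\ u=0,\ p=0\}$ lies in $\{g=0\}$. Hence it lies in the open set $U=\operatorname{int}Z\cap\{s>-1,\ |p|<1\}$. Take a smooth $\zeta:E\to[0,1]$ equal to $1$ on $R$ and to $0$ off $U$. Define $V$ by

$$\dot s=u,\qquad\dot u=\chi(s,u,p):=(1-\zeta)s-\zeta,\qquad\dot p=(p_1,-p_2).$$

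This field has linear growth, so it has a global flow $\Phi_t$. It equals $V_0$ off $U$. Also $\chi(s,0,0)<0$ for every real $s$.

Every orbit has a half-orbit that misses $U$. If $p\ne0$, this holds because $|p|\to\infty$ in one time direction. Let $p=0$. Since $\dot u<0$ whenever $u=0$, either $u<0$ for all $t>0$ or $u>0$ for all $t<0$. In the corresponding time direction $s$ decreases. Suppose it had a finite limit $s_\infty$. Then $\ddot s=\chi$ would be bounded, so $u=\dot s\to0$. The orbit would converge to $(s_\infty,0,0)$, which is impossible because $V\ne0$ there. Hence $s\to-\infty$, and the assertion follows.

A half-orbit missing $U$ has the form $(e^tz_1,e^{-t}z_2)$ and does not tend to $0\in U$. So $|g|\to\infty$ along it, and it leaves $Z$.

*Step 3. The perturbation.* Let $w>0$ be any continuous function on $E$. We construct a smooth $P$ with

$$|P|+|\nabla P|+|P''|\le w,\qquad V(F_0+P)>0\ \text{ on }E.\tag{15}$$

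By Step 2 and the Lindelöf property, there are times $T_j\in\mathbb R$ and nonnegative functions $\eta_j\in C_c^\infty(E\setminus Z)$, $j\ge1$, such that the open sets $\{\eta_j\circ\Phi_{T_j}>0\}$ cover $Z$. The functions $P_j=\int_0^{T_j}\eta_j\circ\Phi_t\,dt$ are smooth with compact support, and

$$VP_j=\eta_j\circ\Phi_{T_j}-\eta_j.$$

By (14) and compactness of the supports, we can choose $\varepsilon_j>0$ with

$$\varepsilon_j\|P_j\|_{C^j}\le2^{-j},\qquad\varepsilon_j(|P_j|+|\nabla P_j|+|P_j''|)\le2^{-j}w,\qquad\varepsilon_j\eta_j\le2^{-j-1}VF_0.$$

Then $P=\sum\varepsilon_jP_j$ is smooth, and

$$V(F_0+P)\ge\tfrac12VF_0+\sum\varepsilon_j\,\eta_j\circ\Phi_{T_j}>0.$$

This proves (15).

Take $w(z)$ smaller than both $(1+|z|)^{-2}$ and the least eigenvalue of $h_0''(z)$, and put $h=h_0+P$. Then $h$ has positive definite Hessian and satisfies the required bounds, and $F=F_0+P$ has no critical point. On $R$ we have $F=P$ and $\nabla F=\nabla P$. So every sequence going to infinity along $R$ is a weighted PS-sequence.

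*Step 4. Periodic solutions.* Let $E=\mathbb C^2$ and $\beta-\alpha=1$. The equation $\dot z=i\nabla F_0(z)$ rotates $z_1$ and $z_2$ with the constant angular velocities $\omega_1-\alpha$ and $\omega_2-\beta$. Off $Z$ their absolute values lie in $(0,1)$. Its only $2\pi$-periodic solutions are therefore the points of $Z$. Note that $F_0''=0$ on $Z$, since $Z$ is the closure of its interior.

Let $S_l=\{l\le|z|\le l+8\}$ for $l=0,1,\dots$. We claim that there is $\tau_l>0$ with the following property: if $|\nabla P|+|P''|\le\tau_l$ on $S_l$, then every $2\pi$-periodic solution of $\dot z=i\nabla(F_0+P)(z)$ lying in $S_l$ is constant.

If not, there are nonconstant such solutions for a sequence of perturbations with $|\nabla P|+|P''|\to0$ uniformly on $S_l$. By the Arzelà-Ascoli theorem, a subsequence converges uniformly to a $2\pi$-periodic solution of the unperturbed equation, that is, to a point of $Z$. So eventually $|(F_0+P)''|\le\frac12$ along these solutions. Wirtinger's inequality then gives

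$$\|\dot z\|_{L^2}\le\|\ddot z\|_{L^2}\le\tfrac12\|\dot z\|_{L^2},$$

a contradiction. (This is an instance of Yorke's lower bound for periods [16].)

In Step 3, require also that $w\le\tau_l$ on $S_l$ for every $l$. This is possible because the family $\{S_l\}$ is locally finite. The unperturbed field is tangent to spheres and $|\nabla P|\le1$, so $|z(t)|$ is $1$-Lipschitz along solutions. Hence every $2\pi$-periodic solution lies in some $S_l$ and is constant. It would be a critical point of $F$, and there are none. ∎

PROOF OF THEOREM 3. Suppose first that $[a,b]$ contains an eigenvalue $\lambda$, with unit eigenvector $v$. Put

$$H(x)=\tfrac\lambda2\|x\|^2+\sigma\big((v\mid x)\big),\qquad\sigma(s)=\begin{cases}\lambda\arctan s,&\lambda>0,\\ \log(1+e^s),&\lambda=0.\end{cases}\tag{16}$$

This function is convex and satisfies (2). Since $\sigma'>0$, there is no critical point, and $\{-nv\}$ is a weighted PS-sequence.

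Otherwise $\alpha<a\le b<\beta$, and $\Delta\le0$ forces $\alpha>0$. Since $\Delta>0$ when $b=a$, we may decrease $b$ so that $\Delta=0$ and $a<b$. Identify $\mathbb R^2$ with the plane spanned by unit eigenvectors for $\alpha$ and $\beta$. For $z$ in this plane and $\xi$ orthogonal to it, put $H(z+\xi)=h(z)+\frac a2\|\xi\|^2$, with $h$ from Proposition 2. A critical point of $f$ would project to one of $F$, and a weighted PS-sequence of $F$ is one of $f$.

Finally, if $\Delta<0$, then $a<b$, and $\Delta$ stays negative for the pair $a+\delta$, $b-\delta$ with small $\delta>0$. Applying the above to this pair makes $G_1$ and $G_2$ coercive. ∎

## 7. RELAXING CONVEXITY; HAMILTONIAN SYSTEMS

Convexity can be replaced by any lower bound on the second derivative, and the threshold remains exact.

**THEOREM 4.** *Assume (A₁). Let $\alpha<\beta$ be consecutive eigenvalues of $A$, of any sign, and let $\kappa\le\alpha\le a\le b\le\beta$ with $\kappa<b$. Consider the functions $H$ that satisfy (2) for some $C$ and for which $H-\frac\kappa2\|x\|^2$ is convex. The PS-condition, the weighted PS-condition and the existence of a critical point each hold for all these $H$ if and only if*

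$$(a-\alpha)(\beta-a)>(a-\kappa)(b-a).$$

PROOF. Replace $L$ by $L+\kappa$ and $H$ by $H-\frac\kappa2\|x\|^2$. This leaves $f$ and $\rho$ unchanged and lowers $\alpha,a,b,\beta$ by $\kappa$. Apply (3) and Theorems 1–3. ∎

Theorem 5 of [6] allows, in case (III), a bounded perturbation $\varphi$ whose local Lipschitz constant $\operatorname{Lip}\varphi(x)$ is $O(1/\|x\|)$. Neither the boundedness nor the rate is needed.

**THEOREM 5.** *Assume (A₁)–(A₃), and let $\varphi$ be Lipschitz on balls. Suppose that, as $\|x\|\to\infty$, either (I) holds and $\operatorname{Lip}\varphi(x)=o(\|x\|)$, or (III) holds and $\operatorname{Lip}\varphi(x)\to0$. Then $f+\varphi$ satisfies the PS-condition and has a critical point.*

PROOF. Let $\nu=2$ in case (I) and $\nu=1$ in case (III). Then $\varphi(x)=o(\|x\|^\nu)$. Every element of $\partial(H+\varphi)(x)$ is within $\operatorname{Lip}\varphi(x)$ of $\partial H(x)$.

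Consider a PS-sequence of $f+\varphi$ or of its restriction to some $E_n$, or a sequence of critical points of these restrictions with bounded values. Along it $\|Ax\|\le K(1+\|x\|)$. So (6) holds with $M=K+o(\|x\|^\nu)$, and Proposition 1 shows that the sequence is bounded.

By (10) and Lemma 2(b), $\pm f(x)\ge\varepsilon\|x\|^\nu-K$ on $X^\pm$, and the same is then true of $f+\varphi$. The proofs of Theorems 1 and 2 now apply, because the graph of $\partial(H+\varphi)$ is sequentially closed in the norm × weak topology. ∎

We turn to the problem

$$-J\dot x\in\partial H(t,x),\qquad x(0)=x(2\pi),\tag{17}$$

in $\mathbb R^{2m}=\mathbb C^m$, where $J$ is multiplication by $i$. Let $k\ge0$ be an integer, and let $k\le a\le b\le k+1$ with $b>0$. We assume:

(A₄) $H$ is measurable in $t$ and convex in $x$, and the functions $g_1=H-\frac a2|x|^2$ and $g_2=\frac b2|x|^2-H$ are bounded below by a summable function of $t$.

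Call $g_j$ *partially coercive* if $g_j(t,\cdot)$ is coercive on $\mathbb R^{2m}$ for all $t$ in a set of positive measure.

**THEOREM 6.** *Under (A₄), problem (17) has a solution in each of the following cases:*

- (i) *$a(2k+1-b)>k(k+1)$;*
- (ii) *$k\ge1$, $a(2k+1-b)=k(k+1)$, and $g_1$ or $g_2$ is partially coercive;*
- (iii) *$k=a=0$, $b=1$, and both $g_1$ and $g_2$ are partially coercive.*

*If $m\ge2$ and $a(2k+1-b)\le k(k+1)$, there is a $C^\infty$ Hamiltonian, $2\pi$-periodic in $t$ and satisfying (A₄), for which (17) has no solution.*

PROOF. Take $X=L^2(0,2\pi;\mathbb R^{2m})$ and $A=-J\,d/dt$ with periodic boundary conditions. The eigenvalues of $A$ are the integers; put $\alpha=k$, $\beta=k+1$. The functional $\int_0^{2\pi}H(t,x(t))\,dt$ is convex and satisfies (2). Its subgradients at $x$ are the $y\in L^2$ with $y(t)\in\partial H(t,x(t))$ almost everywhere [17]. Thus (i) is case (I) of Theorem 2.

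Suppose that $\|x_n\|\to\infty$ while $\operatorname{dist}(x_n,N)$ stays bounded. A subsequence of $x_n/\|x_n\|$ converges almost everywhere to a nonzero trigonometric polynomial, so along it $|x_n(t)|\to\infty$ almost everywhere. By Fatou's lemma, partial coercivity of $g_j$ therefore makes $G_j$ coercive near $N$. Hence (iii) is case (IV). In (ii), partial coercivity forces $a<b$. Together with $\Delta=0$ and $\alpha>0$, this gives $\alpha<a$ and $b<\beta$, so (II) applies.

For the last assertion, suppose first that $[a,b]$ contains an integer $\lambda$. Put $z_1=e^{-i\lambda t}x_1$ and $H=\frac\lambda2|x|^2+\sigma(\operatorname{Re}z_1)$, with $\sigma$ as in (16). Then $\dot z_1=i\sigma'(\operatorname{Re}z_1)$, so $\operatorname{Im}z_1$ strictly increases along every solution.

Otherwise decrease $b$ as in the proof of Theorem 3. Take $h$ from the complex case of Proposition 2, and put

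$$H(t,x)=h(z)+\tfrac a2\sum_{j\ge3}|x_j|^2,\qquad z=\big(e^{-ikt}x_1,\ e^{-i(k+1)t}x_2\big).$$

A solution of (17) would give a $2\pi$-periodic solution of $\dot z=i\nabla F(z)$, and there is none. ∎

Case (iii) contains the convex case of Theorem 6 of [6], which requires $b<1$ and coercivity uniform in $t$. For an illustration in the next gap, take $k=1$, $b=3/2$ and $m\ge2$. Then (A₄) guarantees a $2\pi$-periodic solution precisely when $a>4/3$.
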